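\documentclass[]{iopart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\pf}{\noindent\textit{Proof.}\ }
\newcommand{\eop}{\hfill$\square$\medskip}
\newcommand{\Var}{\mathrm{Var}\,}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\vn}{\mathbf{n}}

\begin{document}

\title[Critical fluctuations and bond chaos]{Critical free energy
fluctuations and bond chaos in the Sherrington-Kirkpatrick model: the full
expansion and a lower bound on the skewness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the zero-field Sherrington-Kirkpatrick model with Gaussian bonds
at $\beta^2=1+\theta N^{-1/3}$, with $\theta$ fixed. By interpolating between
$N$ and $N+1$ spins we prove that $E\,Z^n/(E\,Z)^n$ equals $N^{n(n-1)/12}$
times a complete asymptotic series in $N^{-1/3}$, for every complex $n$ with
$\re n<2$. In particular the variance of $\log Z$ is
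$\frac16\log N+c_2+\mathcal O(N^{-1/3})$. We construct the scaling function
of bond chaos and express $c_2$ through it. Three lower bounds follow. The
third cumulant has a strictly positive limit, and the Kolmogorov distance from
$\log Z$ to the nearest Gaussian is of exact order $(\log N)^{-3/2}$. For
$\theta\ge0$ the amplitude of the series diverges at $n=2$. Finally,
Aspelmeier's two-replica upper bound on the variance grows like $N^{1/6}$ in
this window.
\end{abstract}

\section{Introduction}

Close to a continuous phase transition, size and temperature are expected to
enter through a single combination, apart from logarithms. For the
Sherrington-Kirkpatrick model \cite{SK} this combination is
$\theta=N^{1/3}(\beta^2-1)$. Replica theory describes the window of bounded
$\theta$ by an integral over $n\times n$ overlap matrices with a cubic action
\cite{PRS,YMA}. The integral is formal, since it has to be continued to $n=0$
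from integers at which it diverges.

Aspelmeier \cite{Asp,AspPRL} derived two exact formulas for the variance of
$\log Z$ in terms of bond chaos, that is, of overlaps between samples with
correlated bonds. With replica estimates as input, they give a variance of
order at most $N^{1/2}$ at low temperature, and $\frac16\log N+\mathcal O(1)$
at the critical point. Both predictions have since been proved. At fixed
$\beta>1$ Aronow and Lopatto \cite{AL} placed the variance between the orders
$N^{4/15}$ and $N^{7/15}$, and the preprint \cite{OAI} gives the order
$N^{1/3}$. At $\beta=1$, after the bounds of \cite{CL,Sch} and the work of Dey
and Kang \cite{DK} on $\theta<0$, Du and Huang \cite{DH1} obtained
$\frac16\log N+\mathcal O(1)$ and a central limit theorem. They also found the
limiting overlap distribution within one sample \cite{DH2}. Their comparison
with the spherical model was extended to a wider range of temperatures in
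\cite{CLSX}.

The logarithm, however, is the same throughout the window. All dependence on
$\theta$ is hidden in the $\mathcal O(1)$. To our knowledge this term was not
known to converge; Tierz \cite{Tierz} gives an equivalent condition. Nor are
we aware of results on the limits of the higher cumulants, on the true error in
the central limit theorem, or on the existence of the crossover of bond chaos
which \cite{Asp} locates at perturbations of strength $N^{-1/6}$.

Here we determine how far the critical results of \cite{Asp} can be improved,
for Gaussian bonds, zero field and fixed $\theta$. Every cumulant of $\log Z$
has an expansion to all orders in $N^{-1/3}$, and the only logarithms are the
known ones in the mean and the variance. The same holds for all moments of the
rescaled overlaps between correlated samples. In the other direction we prove
that the third cumulant has a positive limit. No Gaussian therefore
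approximates the distribution function of $\log Z$ better than to order
$(\log N)^{-3/2}$, and this order is attained. We also show that the range
$\re n<2$ of replica numbers cannot be enlarged when $\theta\ge0$, and that the
upper bound of \cite{Asp}, in which the four-replica term is dropped, is of
order $N^{1/6}$.

The method is to compare $N$ with $N+1$ spins at the same $\theta$. Adding a
spin is the cavity method \cite{Tal,ASS}. The new point is a cancellation: the
change of order $1/N$ in \textit{any} overlap average is a multiple of that
average, and the remainder is summable in $N$. No limit theorem for random
matrices is needed.

Sec.~\ref{secwindow} fixes the notation and lists the results we quote. The
cancellation is derived in Sec.~\ref{secinterp}. Sec.~\ref{secfluct} contains
the expansion and the lower bounds, and Sec.~\ref{secconc} some open questions.
A rough preliminary estimate is proved in the appendix.

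\section{The critical window}
\label{secwindow}

The Hamiltonian is $\mathcal H=-N^{-1/2}\sum_{i<j}J_{ij}\sigma_i\sigma_j$,
with $\sigma_i=\pm1$ and independent standard Gaussian $J_{ij}$. We write
$Z=\sum_\sigma e^{-\beta\mathcal H}$ and $X=Z/E\,Z$, where $E$ is the average
over the bonds. As in \cite{Asp}, a second sample has the bonds
$(J_{ij}+\epsilon J'_{ij})/\sqrt{1+\epsilon^2}$, with $J'$ an independent copy
of $J$. Its correlation with the first is $\rho=(1+\epsilon^2)^{-1/2}$. We put
\begin{equation}
h=N^{-1/3},\qquad \beta^2=1+\theta h,\qquad \beta^2\rho=1+(\theta-s)h.
\label{scaling}
\end{equation}
Thus $s\ge0$, and $s\approx N^{1/3}\epsilon^2/2$ for small $\epsilon$.

Each replica $a$ belongs to one of the two samples. The thermal average over
independent replicas is $\langle\cdots\rangle$. The overlaps are
$q_{ab}=N^{-1}\sum_i\sigma_i^a\sigma_i^b$, and $Q_{ab}=q_{ab}/h$ for $a\ne b$.
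The covariance of the values of $\beta\mathcal H$ in replicas $a$ and $b$ is
\begin{equation}
\frac12K_{ab}\,(Nq_{ab}^2-1),\qquad K_{ab}=1+\theta_{ab}h,
\label{cov}
\end{equation}
where $\theta_{ab}=\theta$ within a sample and $\theta_{ab}=\theta-s$ across
samples. For a polynomial $f$ in finitely many $Q_{ab}$ and for
$\vn=(n_1,n_2)\in\mathbb C^2$ we study
\begin{equation}
\nu_N(f)=E\,X_1^{n_1}X_2^{n_2}\langle f\rangle .
\end{equation}
We write $n=n_1+n_2$, denote by $\bar\nu_N$ the same functional at $\re\vn$,
and let
\begin{equation}
\mathcal D=\{\vn:\ \max(\re n_1,0)+\max(\re n_2,0)<2\}.
\end{equation}
Throughout, $N$ is large, and $c,C$ are positive constants independent of $N$.

We quote four results. The first is the Gaussian interpolation formula for the
variance, in the two-replica form used by Chatterjee \cite{Cha},
\begin{equation}
\Var\log Z=\frac{\beta^2}{2}\int_0^1 d\rho\,
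\left(NE\langle q_{13}^2\rangle-1\right),
\label{varid}
\end{equation}
where replicas $1$ and $3$ belong to different samples. The next two hold for
every convex Lipschitz function of a Gaussian vector, and hence for $\log X$.
By a theorem of Chen \cite{Chen},
\begin{equation}
n\mapsto \frac1n\log E\,X^n\quad\mbox{is convex on }\mathbb R.
\label{chen}
\end{equation}
By Ehrhard's inequality \cite{Ehr} (see also \cite{PV}), $\log X$ is
distributed as a convex nondecreasing function of one standard Gaussian
variable. Fourth, let $W$ be a GOE matrix of size $N$, with variances $1/N$ off
the diagonal and $2/N$ on it. Ledoux and Rider \cite{LR} proved that
\begin{equation}
P(\lambda_{\max}(W)\ge2+x)\le Ce^{-cNx^{3/2}},\qquad 0<x\le1.
\label{LR}
\end{equation}

From Eqs.~(\ref{chen}) and (\ref{LR}) we derive the following bound in the
appendix. What matters is that the exponent does not depend on $f$.

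\begin{lemma}
\label{rough}
Let $\theta$ range over a compact set and $\vn$ over a compact subset of
$\mathcal D$. There is a number $B$ such that $\bar\nu_N(|f|)\le C_fN^B$ for
every polynomial $f$ and all $0\le\rho\le1$.
\end{lemma}

Overlaps across samples are controlled by those within a sample. Indeed,
$\langle q_{ab}^{2k}\rangle$ is the scalar product of two tensors of $2k$-spin
correlations. If replicas $1$ and $2$ belong to the same sample, the
Cauchy-Schwarz inequality therefore gives
\begin{equation}
E\langle Q_{ab}^{2k}\rangle\le E\langle Q_{12}^{2k}\rangle .
\label{CS}
\end{equation}

\section{Interpolating between system sizes}
\label{secinterp}

We first explain what a sum over a complex number of replicas means. We then
expand the effect of one additional spin in powers of $h$, and compute the
first three orders.

\subsection{Sums over replicas}

Let $\eta_a=\pm1$ be the additional spin in replica $a$, let
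$\eta_{ab}=\eta_a\eta_b$, and let $E_\eta$ be the uniform average over these
signs. We work in the vector space of polynomials in the $Q_{ab}$ and
$\eta_a$. Two monomials are identified if they differ by a relabelling of
replicas which preserves the samples. All our averages respect this
identification.

Suppose that an expression involves $k_\alpha$ replicas of sample $\alpha$. A
sum over a further label is defined to run over the replicas already present,
and over one new replica of each sample $\alpha$, the latter with weight
$n_\alpha-k_\alpha$. Multiple sums are defined by iteration, with
$\sum_{a<b}=\frac12\sum_{a\ne b}$ and similarly for triples.

The result is a finite combination of monomials whose coefficients are
polynomials in $\vn$. If $n_1$ and $n_2$ are large integers, it is the ordinary
sum over $n$ replicas. Consequently, an identity involving finitely many such
sums and $E_\eta$ holds for all complex $\vn$ once it holds for large integers.
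For the same reason, unused replicas may be counted as present without changing
the result. Only polynomials are continued in $\vn$ here.

\subsection{Adding a spin}

Primes will denote quantities of the system with $N+1$ spins, while $Q_{ab}$
still refers to the first $N$ spins. Then
\begin{equation}
h'=h(1+h^3)^{-1/3},\qquad Q'_{ab}=(1+h^3)^{-2/3}(Q_{ab}+h^2\eta_{ab}).
\label{primes}
\end{equation}
The difference of the covariances (\ref{cov}) of the two systems is
\begin{equation}
u_{ab}=\frac{K'_{ab}}2\left(\frac{(Q_{ab}+h^2\eta_{ab})^2}{h(1+h^3)}-1\right)
-\frac{K_{ab}}2\left(\frac{Q_{ab}^2}{h}-1\right),
\label{udef}
\end{equation}
and we set $U=\sum_{a<b}u_{ab}$.

Our main choice is to keep $\theta$ and $s$ fixed, so that
$K'_{ab}=1+\theta_{ab}h'$. In Sec.~\ref{secchaos} we also use $K'=K$, and then
treat $K$ itself as a fixed bounded parameter. In both cases $u_{ab}$ is a
polynomial whose coefficients are analytic in $h$ and vanish at $h=0$. Since
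$K'-K=\mathcal O(h^3)$ and $|Q_{ab}|\le1/h$, we have
\begin{equation}
|u_{ab}|\le Ch(1+Q_{ab}^2)\qquad\mbox{and}\qquad|u_{ab}|\le C.
\label{ubound}
\end{equation}

\begin{lemma}
\label{cavity}
Let $G$ be a finite combination of monomials in $Q$ and $\eta$, with
coefficients analytic at $h=0$ and polynomial in $\vn$. Define $G_j$ by the
formal series $E_\eta\,e^UG=\sum_jh^jG_j$. For every $m$ there is a polynomial
$p\ge0$ in the $Q_{ab}$ such that
\begin{equation}
\nu_{N+1}(G)=\sum_{j<m}h^j\nu_N(G_j)
+\mathcal O\left(h^m(1+|\vn|)^C\,\bar\nu_N(p)\right).
\label{cav}
\end{equation}
This is uniform when $\re\vn$ and the parameters held fixed are bounded.
\end{lemma}

\pf Take the pairs of samples of sizes $N$ and $N+1$ independent of each other.
For each sample define, on $N+1$ spins,
\begin{equation}
H_t=-\sqrt{1-t}\,\beta\mathcal H-\sqrt t\,\beta'\mathcal H',\qquad 0\le t\le1.
\end{equation}
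Give a configuration the weight $w=\exp(H_t-\frac12\Var H_t)$, let $X$ be the
uniform average of the weights, and let $\nu^t$ be the resulting functional.
Then $\nu^1=\nu_{N+1}$ and $\nu^0=\nu_NE_\eta$.

Let $x,y$ run over the configurations of both samples. By Gaussian integration
by parts, $d/dt$ acts on the expectation of a function of the weights as
\[
\frac12\sum_{x,y}u(x,y)\,w_xw_y\,\partial_{w_x}\partial_{w_y},
\]
where $u(x,y)$ is the difference of the covariances. If $G$ involves $k_\alpha$
replicas of sample $\alpha$, the function in question is
$X_1^{n_1-k_1}X_2^{n_2-k_2}$ times the uniform average of
$G\prod_aw_{\sigma^a}$. Each derivative either selects a replica already
present, or acts on a power of $X_\alpha$. In the second case it creates a new
replica with the weight prescribed above. The two derivatives cannot select
the same replica. Hence
\begin{equation}
\frac{d}{dt}\nu^t(G)=\nu^t(UG).
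\label{deriv}
\end{equation}

Now apply Taylor's formula in $t$. By the first bound in Eq.~(\ref{ubound}),
the remainder satisfies
\[
|\nu^t(U^mG)|\le Ch^m(1+|\vn|)^C\bar\nu^t(p)
\]
for a suitable $p\ge0$. The second bound and Eq.~(\ref{deriv}) give
$|d\bar\nu^t(p)/dt|\le C\bar\nu^t(p)$, so that
$\bar\nu^t(p)\le C\bar\nu_N(p)$. It remains to expand the finitely many
coefficients of $\sum_{j<m}E_\eta U^jG/j!$ to order $h^m$. This produces an
error of the same form. \eop

\subsection{The cancellation}

We keep $\theta$ and $s$ fixed. Let $\partial_{ab}=\partial/\partial Q_{ab}$
and $D=\sum_{a<b}Q_{ab}\partial_{ab}$. The cubic action of replica theory is
$S=\frac12S_2+S_3$, with
\begin{equation}
S_2=\sum_{a<b}\theta_{ab}Q_{ab}^2,\qquad
S_3=\sum_{a<b<c}Q_{ab}Q_{bc}Q_{ca}.
\end{equation}

\begin{lemma}
\label{recursion}
Let $\gamma=n(n-1)/12$. For every polynomial $f$ in the overlaps there are
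polynomials $f_4,f_5,\ldots$, with coefficients polynomial in $\vn,\theta,s$,
such that for all $m\ge4$
\begin{equation}
\fl
\nu_{N+1}(f(Q'))=\left(1+\frac\gamma N\right)\nu_N(f)
+\sum_{4\le j<m}h^j\nu_N(f_j)
+\mathcal O\left(h^m(1+|\vn|)^C\,\bar\nu_N(p)\right).
\label{rec}
\end{equation}
The polynomial $p$ and the uniformity are as in Lemma~\ref{cavity}.
\end{lemma}

\pf We may compute the formal series for large integers $n_1,n_2$. Write
\[
\ell=\sum_{a<b}Q_{ab}\eta_{ab},\qquad
\ell_\theta=\sum_{a<b}\theta_{ab}Q_{ab}\eta_{ab},\qquad
T=\sum_{a<b}Q_{ab}^2,
\]
and $d=n(n-1)/2$. Eqs.~(\ref{primes}) and (\ref{udef}) give
\begin{eqnarray}
U=h\ell+h^2\left(\ell_\theta-\frac T2\right)
+h^3\left(\frac d2-\frac23S_2\right)+\mathcal O(h^4),\\
f(Q')=f+h^2\sum_{a<b}\eta_{ab}\partial_{ab}f-\frac23h^3Df+\mathcal O(h^4).
\end{eqnarray}
The $\eta_{ab}$ with $a<b$ are orthonormal and have mean zero. A product of
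three of them has nonzero mean only if the pairs form a triangle. Thus
$E_\eta\ell^2=T$, $E_\eta\ell\ell_\theta=S_2$ and $E_\eta\ell^3=6S_3$. The
terms of orders $h$ and $h^2$ drop out, leaving
\begin{equation}
E_\eta\,e^Uf(Q')=f+\frac{h^3}3
\left[\left(\frac{3d}2+S_2+3S_3\right)f+Df\right]+\mathcal O(h^4).
\label{first}
\end{equation}

For a polynomial $g$ in the overlaps let
$V_{ab}[g]=(\eta_{ab}-h'Q'_{ab})\,g(Q')$. The quantity $h'Q'_{ab}$ is the
average of $\sigma_i^a\sigma_i^b$ over all $N+1$ sites, and these sites are
exchangeable. Therefore, exactly,
\begin{equation}
\nu_{N+1}(V_{ab}[g])=0.
\label{null}
\end{equation}
Using $E_\eta\,\eta_{ab}\ell^2/2=\sum_{c\ne a,b}Q_{ac}Q_{cb}$, we find
\[
E_\eta\,e^U\eta_{ab}\,g(Q')=hQ_{ab}g
+h^2(\partial_{ab}g+g\,\partial_{ab}S)+\mathcal O(h^3).
\]
By Eq.~(\ref{first}) the other part of $V_{ab}[g]$ contributes
$-hQ_{ab}g+\mathcal O(h^4)$. Hence
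\begin{equation}
E_\eta\,e^UV_{ab}[g]=h^2(\partial_{ab}g+g\,\partial_{ab}S)+\mathcal O(h^3).
\label{second}
\end{equation}

Put $g=Q_{ab}f$ and sum over $a<b$. The coefficient of $h^2$ becomes
$(d+S_2+3S_3)f+Df$. This differs from the bracket in Eq.~(\ref{first}) only by
$\frac d2f$. We therefore choose
\begin{equation}
G=f(Q')-\frac h3\sum_{a<b}V_{ab}[Q_{ab}f],
\end{equation}
for which $E_\eta\,e^UG=(1+h^3d/6)f+\mathcal O(h^4)$. By Eq.~(\ref{null}),
$\nu_{N+1}(G)=\nu_{N+1}(f(Q'))$. Since $h^3d/6=\gamma/N$, Lemma~\ref{cavity}
gives the claim. \eop

\section{The fluctuations in the critical window}
\label{secfluct}

\subsection{Expansion to all orders}

\begin{theorem}
\label{expansion}
For every polynomial $f$ in the $Q_{ab}$ there are coefficients $a_j(f)$,
holomorphic in $\vn\in\mathcal D$ and jointly continuous in
$(\vn,\theta,s)$, such that for every $m$
\begin{equation}
\nu_N(f)=N^{n(n-1)/12}
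\left(\sum_{j<m}a_j(f)N^{-j/3}+\mathcal O(N^{-m/3})\right),
\label{main}
\end{equation}
uniformly on compact subsets of $\mathcal D\times\mathbb R\times[0,\infty)$.
For every polynomial $g$ the leading coefficient obeys
\begin{equation}
a_0(\partial_{ab}g+g\,\partial_{ab}S)=0.
\label{SD}
\end{equation}
\end{theorem}

\pf Fix a compact set of parameters and let $A_N(f)=N^{-\gamma}\nu_N(f)$. We
have $(1+1/N)^{-\gamma}(1+\gamma/N)=1+\mathcal O(h^6)$. After redefining the
$f_j$ and enlarging $B$, Lemmas~\ref{rough} and \ref{recursion} give
$A_N(f)=\mathcal O(N^B)$ and
\begin{equation}
A_{N+1}(f)-A_N(f)=\sum_{4\le j<m}h^jA_N(f_j)+\mathcal O(h^mN^B).
\label{incr}
\end{equation}
As $B$ depends on neither $f$ nor $m$, the last term can be made smaller than
any given power of $N$.

Suppose that $A_N(f)=\mathcal O(N^r)$ for all $f$. The increments are then
$\mathcal O(N^{r-4/3})$. Summing them, we may replace $r$ by $r-\frac13$ if
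$r>\frac13$, and by $0$ if $r<\frac13$. Start from $r=k+\frac16$ with an
integer $k\ge B$. After finitely many steps every $A_N(f)$ is bounded. The
increments are now $\mathcal O(N^{-4/3})$, so $A_N(f)=a_0(f)+\mathcal O(h)$.

Assume next that Eq.~(\ref{main}) holds for all $f$ with $m=k$. By
Eq.~(\ref{incr}) the increment is then a combination of $h^4,\ldots,h^{k+3}$,
up to $\mathcal O(h^{k+4})$. Sum from $N$ to infinity. By the Euler-Maclaurin
formula, $\sum_{M\ge N}M^{-j/3}$ has an expansion in positive powers of $h$ for
each $j\ge4$. The error sums to $\mathcal O(h^{k+1})$. This proves
Eq.~(\ref{main}) with $m=k+1$.

The coefficients are locally uniform limits, which gives their regularity.
Finally, apply Lemma~\ref{cavity} to $V_{ab}[g]$ with $m$ large, and divide by
$h^2N^\gamma$. Eqs.~(\ref{null}) and (\ref{second}) yield Eq.~(\ref{SD}). \eop

Eq.~(\ref{SD}) is the rule of integration by parts for the formal integral
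$\int dQ\,e^S$, of which $a_0$ is thus a rigorous version.

For a single sample we take $\vn=(n,0)$ and write $\Phi_\theta(n)=a_0(1)$. Then
\begin{equation}
E\,X^n=N^{n(n-1)/12}\left(\Phi_\theta(n)+\mathcal O(N^{-1/3})\right),
\qquad\re n<2.
\label{modG}
\end{equation}
This is mod-Gaussian convergence in the sense of \cite{JKN}. Clearly
$\Phi_\theta(0)=\Phi_\theta(1)=1$. We may therefore take the logarithm of
Eq.~(\ref{main}) on a small disc around $n=0$ and apply Cauchy's formula. Let
$c_j(\theta)$ be the $j$th derivative of $\log\Phi_\theta$ at $0$. The
cumulants $\kappa_j$ of $\log Z$ are
\begin{eqnarray}
\kappa_1=\log E\,Z-\frac1{12}\log N+c_1(\theta)+\mathcal O(N^{-1/3}),\\
\kappa_2=\frac16\log N+c_2(\theta)+\mathcal O(N^{-1/3}),\label{kappa2}\\
\kappa_j=c_j(\theta)+\mathcal O(N^{-1/3}),\qquad j\ge3.\label{kappaj}
\end{eqnarray}
Each error term has a complete expansion in powers of $N^{-1/3}$.

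\subsection{The boundary at $n=2$}

By Eq.~(\ref{chen}), $n^{-1}\log A_N(1)$ is convex in $n$, and it vanishes at
$n=1$. Hence $\log A_N(1)/(n(n-1))$ is nondecreasing on $(1,2)$. Since
$\Phi_\theta$ is positive near $n=1$, it is positive on all of $(1,2)$, and
\begin{equation}
\psi_\theta(n)=\frac{\log\Phi_\theta(n)}{n(n-1)}
\end{equation}
is nondecreasing there. For a Gaussian $\log Z$ it would be constant.

\begin{theorem}
\label{boundary}
For every $\theta\in\mathbb R$ the function $\psi_\theta$ is not constant on
$(1,2)$. For $\theta\ge0$,
\begin{equation}
\Phi_\theta(n)\ge c\,(2-n)^{-1/3},\qquad 3/2\le n<2,
\label{blowup}
\end{equation}
so that Eq.~(\ref{modG}) cannot hold locally uniformly on a larger half-plane.
\end{theorem}

\pf All replicas here belong to one sample. For $1<n<2$, and also for $n=0$,
the functional $\omega=a_0/\Phi_\theta(n)$ is a limit of expectations. Put
$m_k=\omega(Q_{12}^k)$ and $t_k=\omega(Q_{12}Q_{23}\cdots Q_{k1})$.
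Eq.~(\ref{SD}) for the pair $(1,2)$, with $g=Q_{12}$, $Q_{12}^3$ and
$Q_{13}Q_{23}$, reads
\begin{eqnarray}
1+\theta m_2=(2-n)\,t_3,\label{sd1}\\
3m_2+\theta m_4=(2-n)\,\omega(Q_{12}^3Q_{13}Q_{23}),\label{sd2}\\
\theta t_3+\omega(Q_{13}^2Q_{23}^2)=(3-n)\,t_4.\label{sd3}
\end{eqnarray}
The right sides of the first two equations are nonnegative. To see this, fix
replica $3$ and note that powers of $q_{12}$ are positive semidefinite kernels.

In fact
\begin{equation}
t_3>0.
\label{t3}
\end{equation}
Indeed, the thermal average of $Q_{12}\cdots Q_{k1}$ is the trace of the $k$th
power of the positive semidefinite matrix
$N^{-2/3}\langle\sigma_i\sigma_j\rangle$. Hence $t_4^2\le t_3t_5$. If $t_3$
vanished, Eq.~(\ref{sd3}) would give $m_2^2\le\omega(Q_{13}^2Q_{23}^2)=0$,
which contradicts Eq.~(\ref{sd1}).

Let $\theta<0$. Eqs.~(\ref{sd1}) and (\ref{sd2}) give $m_2<1/|\theta|$ and
$m_4\le3/\theta^2$. By H\"older's inequality
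$t_3\le m_4^{3/4}\le3|\theta|^{-3/2}$. Returning to Eq.~(\ref{sd1}), we obtain
\begin{equation}
\frac1{|\theta|}-\frac{3(2-n)}{|\theta|^{5/2}}\le m_2(n,\theta)
<\frac1{|\theta|}.
\label{m2}
\end{equation}
The computation behind Eq.~(\ref{deriv}) also gives
$\partial_\theta\nu_N(1)=\frac14n(n-1)\nu_N(Q_{12}^2-h)$. By locally uniform
convergence, for any real $\theta_0<\theta$,
\begin{equation}
\psi_\theta(n)=\psi_{\theta_0}(n)+\frac14\int_{\theta_0}^\theta dx\,m_2(n,x).
\label{psiint}
\end{equation}

If $\theta<0$, take $\theta_0=\theta-1$. Monotonicity of $\psi_{\theta_0}$ and
Eq.~(\ref{m2}) show that
\[
\lim_{n\uparrow2}\psi_\theta(n)-\psi_\theta(3/2)\ge
\frac14\int_{\theta-1}^\theta dx\left(\frac1{|x|}-m_2(3/2,x)\right)>0.
\]
If $\theta\ge0$ and $n\ge3/2$, take $\theta_0=-1$ and keep only the range
$x\le-(2-n)^{2/3}$ in Eq.~(\ref{psiint}). This gives
\[
\psi_\theta(n)\ge\psi_{-1}(3/2)+\frac16\log\frac1{2-n}-\frac12 .
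\]
So $\psi_\theta$ is unbounded. Multiplying by $n(n-1)=2-\mathcal O(2-n)$ we get
Eq.~(\ref{blowup}). \eop

\subsection{Distance from the Gaussian}

Theorem~\ref{boundary} implies that some $c_j$ with $j\ge3$ is nonzero. We now
show that the third one must be. Convex transforms of a Gaussian are known to
have nonnegative skewness \cite{vZ}. For strict positivity in the limit we need
the power law error in Eq.~(\ref{kappaj}).

Let $L=\log Z-E\log Z$ and $\Delta=\sqrt{\kappa_2}$. Let $G_N$ be the
distribution function of $L/\Delta$, and $\mathcal N$ the standard normal one.

\begin{theorem}
\label{skew}
For every fixed $\theta\in\mathbb R$ we have $c_3(\theta)>0$, and uniformly in
$x$
\begin{equation}
G_N(x)=\mathcal N(x)-\frac{c_3(\theta)}{6\Delta^3}(x^2-1)\mathcal N'(x)
+\mathcal O(\Delta^{-4}).
\label{edge}
\end{equation}
In particular
\begin{equation}
\sup_x|G_N(x)-\mathcal N(x)|\sim\sqrt{3/\pi}\;c_3(\theta)\,(\log N)^{-3/2}.
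\label{kolm}
\end{equation}
For large $N$, the Kolmogorov distance from $G_N$ to every Gaussian
distribution is at least $c\,(\log N)^{-3/2}$, with $c=c(\theta)>0$.
\end{theorem}

\pf Represent $L$ as $\phi(\xi)$, with $\xi$ standard Gaussian and $\phi$
convex and nondecreasing. By Eqs.~(\ref{kappa2}) and (\ref{kappaj}) all moments
of $L/\Delta$ tend to those of $\xi$. The quantiles then converge too, so
$\phi(x)/\Delta\to x$ for each $x$. By convexity the right derivative satisfies
$\phi'(0)/\Delta\to1$. Set $\mu=-\phi(0)$. Then $\mu\ge0$ by Jensen's
inequality, and $\mu=o(\Delta)$.

Let $\phi_+$ and $\phi_-$ be the even and odd parts of $\phi$. Both $\phi_+$
and $\phi_-^2$ are nondecreasing in $|x|$. Moreover $E\phi_+=0$ and
$\phi_+\ge-\mu$. With an independent copy $\xi'$ of $\xi$,
\begin{equation}
\fl
\kappa_3=E\phi_+^3+3E\phi_+\phi_-^2\ge-\mu^3+\frac32E\,
(\phi_+(\xi)-\phi_+(\xi'))(\phi_-^2(\xi)-\phi_-^2(\xi')).
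\end{equation}
The last integrand is nonnegative, so we may restrict it to $|\xi|\ge2$ and
$|\xi'|\le1$. There the second factor is at least $2\Delta^2$. The first is at
least $\frac12(\phi_+(\xi)+\mu)$, because
\[
\phi_+(\xi')\le\phi_+(\xi/2)\le\frac12(\phi_+(\xi)-\mu).
\]
The mean of $\phi_++\mu$, conditioned on $|\xi|\ge2$, is at least its
unconditional mean $\mu$. Hence, for large $N$,
\begin{equation}
\kappa_3\ge c\Delta^2\mu-\mu^3\ge\mu\ge0.
\end{equation}

Suppose that $c_3=0$. Then $\mu=\mathcal O(h)$ by Eq.~(\ref{kappaj}). The
variable $R=\phi(\xi)+\mu-\phi'(0)\xi$ is nonnegative and has mean $\mu$. For
$k\ge1$ it follows that
\[
E\,R^k\le(E\,R)^{1/2}(E\,R^{2k-1})^{1/2}\le C_kh^{1/2}\Delta^k.
\]
The $k$th moment of $L$ thus differs by $\mathcal O(h^{1/4}\Delta^k)$ from that
of the Gaussian variable $\phi'(0)\xi-\mu$. So does the $k$th cumulant. Since
$\Delta^2$ is only logarithmic in $N$, we get $c_k=0$ for all $k\ge3$.

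By analytic continuation $\Phi_\theta$ is then the exponential of a real
quadratic polynomial on the whole half-plane. This polynomial vanishes at $0$
and $1$, so $\psi_\theta$ is constant. That contradicts
Theorem~\ref{boundary}, and we conclude that $c_3>0$.

We turn to Eq.~(\ref{edge}). By Theorem~\ref{expansion} there is $y_0>0$ such
that, uniformly in large $N$,
\begin{equation}
E\,e^{iyL}=e^{-\Delta^2y^2/2}
\left(1-\frac{i\kappa_3y^3}6+\mathcal O(y^4)\right),\qquad|y|\le y_0.
\label{smally}
\end{equation}
For $y_0\le|y|\le\Delta^3$ we use Lemma~\ref{recursion} with $f=1$, $m=4$ and
$\vn=(iy,0)$, at the sizes $\sqrt N\le M<N$. Here $\gamma=-(y^2+iy)/12$, and
$\bar\nu_M(p)$ is bounded by Theorem~\ref{expansion}. Therefore
\[
|\nu_{M+1}(1)|\le\left(1-\frac{y_0^2}{13M}\right)|\nu_M(1)|
+(\log N)^CM^{-4/3}.
\]
Iterating from $|\nu_M(1)|\le1$ gives $|E\,e^{iyL}|=|\nu_N(1)|\le N^{-c}$ in
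this range.

Let $\tilde G$ be the sum of the first two terms on the right of
Eq.~(\ref{edge}), with $\kappa_3$ in place of $c_3$. Esseen's smoothing
inequality \cite[Sec.~XVI.3]{Feller} gives
\[
\sup_x|G_N-\tilde G|\le C\Delta^{-4}
+C\int_{|y|\le\Delta^3}\frac{dy}{|y|}
\left|E\,e^{iyL}-e^{-\Delta^2y^2/2}\Big(1-\frac{i\kappa_3y^3}6\Big)\right|.
\]
By the two estimates just obtained, this is $\mathcal O(\Delta^{-4})$. This
proves Eq.~(\ref{edge}). The maximum of $|x^2-1|\mathcal N'(x)$ is
$(2\pi)^{-1/2}$, which gives Eq.~(\ref{kolm}).

Finally, the second difference of $\mathcal N^{-1}\circ G_N$ at the points
$-1,0,1$ is $-c_3/(3\Delta^3)+\mathcal O(\Delta^{-4})$. For any Gaussian
distribution function it is zero. The two distribution functions must
therefore differ by at least $c\Delta^{-3}$ at one of these points. \eop

\subsection{Bond chaos}
\label{secchaos}

Now let replicas $1,2$ belong to the first sample and $3,4$ to the second, as
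in \cite{Asp}. The upper bound on $\Var\log Z$ obtained there is
\begin{equation}
\mathcal B_N=\frac{\beta^2}4\int_0^\infty d\epsilon\,g_1(\epsilon)
\left(NE\langle q_{13}^2\rangle-1\right),\qquad
g_1=2\rho^3\arcsin\rho .
\end{equation}
It is remarked in \cite{Asp} that this grows with some power of $N$ at the
critical point. We put $\mathcal F_N(s)=N^{2/3}E\langle q_{13}^2\rangle$ for
$0\le s\le\beta^2/h$.

\begin{theorem}
\label{chaos}
Fix $\theta\in\mathbb R$. Locally uniformly in $s\ge0$ we have
$\mathcal F_N(s)=\mathcal F(s)+\mathcal O(N^{-1/3})$. The function
$\mathcal F$ is continuous and positive, and $s\mathcal F(s)\to1$ as
$s\to\infty$. Furthermore
\begin{eqnarray}
c_2(\theta)=-\frac12+\frac12\int_0^\infty ds
\left(\mathcal F(s)-\frac1{1+s}\right),\label{sumrule}\\
\lim_{N\to\infty}N^{-1/6}\mathcal B_N=
\frac\pi4\int_0^\infty dx\,\mathcal F(x^2/2)\in(0,\infty).\label{route}
\end{eqnarray}
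If $\theta<0$, then $c_2(\theta)<-\frac12-\frac12\log|\theta|$. If $\theta=0$
and $s$ is fixed, any finite family of the $Q_{ab}$ converges in distribution
under $E\langle\cdots\rangle$.
\end{theorem}

\pf Convergence and continuity are the case $\vn=0$ of
Theorem~\ref{expansion}. By that theorem and Eq.~(\ref{CS}), all moments of the
$Q_{ab}$ are bounded uniformly in $N$ and in $0\le\rho\le1$.

We need one estimate which is uniform over this whole range of $\rho$. It is a
cavity identity of the type used in \cite[Sec.~11.7]{Tal} and \cite{DK}. Apply
Lemma~\ref{cavity} with $K'=K$ to $V_{13}[Q_{13}]$. In this case
\[
u_{ab}=K_{ab}\left(hQ_{ab}\eta_{ab}-\frac12h^2Q_{ab}^2\right)+\mathcal O(h^3),
\]
and the formal series begins with
\[
h(K_{13}-1)Q_{13}^2+h^2\Big(1+Q_{13}\sum_{c\ne1,3}
K_{1c}K_{c3}Q_{1c}Q_{c3}\Big).
\]
At $\vn=0$ the label $c$ takes the values $2$ and $4$, each with weight $-1$.
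The two terms have the same average. Eq.~(\ref{null}) therefore gives,
uniformly in $\rho$,
\begin{equation}
(s-\theta)\mathcal F_N(s)=1-2\beta^4\rho\,
E\langle Q_{12}Q_{13}Q_{23}\rangle+\mathcal O(h).
\label{uniform}
\end{equation}
The average on the right is nonnegative, as before. By the Cauchy-Schwarz
inequality it is at most $C\mathcal F_N(s)^{1/2}$. This rules out
$\mathcal F(s)=0$. Since $\mathcal F_N$ is bounded, we also obtain successively
\begin{equation}
\fl
\mathcal F_N(s)\le\frac C{1+s},\qquad
\left|\mathcal F_N(s)-\frac1{1+s}\right|\le
\frac C{(1+s)^{3/2}}+\fr{Ch}{1+s}.
\label{dom}
\end{equation}
In particular $s\mathcal F(s)\to1$.

In the variable $s$, Eq.~(\ref{varid}) reads
\[
\kappa_2=\frac12\int_0^{\beta^2/h}ds\,\mathcal F_N(s)-\frac{\beta^2}2 .
\]
Subtract $\frac12\int_0^{\beta^2/h}ds/(1+s)=\frac16\log N+o(1)$. On the range
of integration $h\le C/(1+s)$, so Eq.~(\ref{dom}) allows dominated convergence.
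This proves Eq.~(\ref{sumrule}).

If $\theta<0$, Eq.~(\ref{uniform}) gives $\mathcal F(s)\le1/(s+|\theta|)$. By
Eq.~(\ref{t3}) and continuity, the inequality is strict near $s=0$. Inserting
it in Eq.~(\ref{sumrule}) yields the stated bound on $c_2$.

In $\mathcal B_N$ the term $-1$ contributes $\mathcal O(1)$, and by
Eq.~(\ref{dom}) so does the range $\epsilon\ge1$. In the remaining range put
$\epsilon=xN^{-1/6}$. Then $s\ge cx^2$, while $s\to x^2/2$ and $g_1\to\pi$ for
fixed $x$. Dominated convergence gives Eq.~(\ref{route}).

For the last statement, all joint moments converge by
Theorem~\ref{expansion}. Du and Huang \cite[Theorem 1.5(a)]{DH1} proved that
$E\langle e^{c|Q_{12}|}\rangle\le2$ at $\beta=1$. Together with
Eq.~(\ref{CS}), this shows that the limiting moments determine a distribution.
\eop

The high temperature variance is $-\frac12\log(1-\beta^2)-\beta^2/2$
\cite{ALR}. In \cite{Asp} the critical logarithm is checked by continuing this
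expression into the window. The continuation would give the constant
$-\frac12-\frac12\log|\theta|$. Theorem~\ref{chaos} shows that this is too
large for every $\theta<0$.

\section{Conclusion}
\label{secconc}

In the critical window of the Gaussian zero-field model, adding a spin
multiplies every replicated overlap average by the same factor
$1+n(n-1)/(12N)$, up to summable corrections. This factor produces the
$\frac16\log N$ of \cite{Asp}, and what remains has a complete expansion in
$N^{-1/3}$. The constant in the variance is an integral over the scaling
function of bond chaos. The skewness, on the other hand, decays only like
$(\log N)^{-3/2}$, and the two-replica bound exceeds the variance by a power of
$N$.

We have not found closed expressions for $\Phi_\theta$ or $\mathcal F$, nor
decided which of the higher coefficients in the expansion are nonzero. It would
be interesting to know whether Eq.~(\ref{SD}), together with positivity,
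determines the limiting overlap moments. If so, it might yield rigorous
numerical bounds on the constants $c_j$.

\appendix

\section{A rough bound on moments and overlaps}

Here we prove Lemma~\ref{rough}. Two replicas with overlap $r$ bias the
coupling matrix enough to push an eigenvalue out of the spectrum, and this
makes such overlaps unlikely at the rate $N|r|^3$. That mechanism was
identified by Du and Huang \cite{DH1} and developed in \cite{CLSX}. Since we
can afford to lose powers of $N$, a short argument with fractional moments is
enough.

Consider one sample. For each possible value $r$ of the overlap let
$Y_r=X^2\langle\mathbf 1\{q_{12}=r\}\rangle$. Two uniform configurations have
overlap $r$ with probability at most $e^{-Nr^2/2}$. Hence
\begin{equation}
E\,Y_r\le e^{(\beta^2-1)Nr^2/2}=e^{\theta(r/h)^2/2}.
\label{EY}
\end{equation}
We claim that for $0<a<1$, locally uniformly in $a$ and $\theta$,
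\begin{equation}
E\,Y_r^a\le Ce^{-c|r/h|^3}.
\label{frac}
\end{equation}
For bounded $r/h$ this follows from Jensen's inequality. We therefore assume
that $|r|/h$ exceeds a large constant, and put $\delta=|r|/2$ and
$\tau=1+\delta$.

Complete $W_{ij}=J_{ij}/\sqrt N$ to a GOE matrix by adding an independent
diagonal. Let $P_r$ be the probability measure with density $Y_r/E\,Y_r$. It is
a mixture over pairs $\sigma,\sigma'$ of overlap $r$. In each component $W$ is
distributed as a GOE matrix plus
\[
\frac\beta N\left(\sigma\sigma^T+\sigma'\sigma'^T\right)-\frac{2\beta}NI .
\]
The first term is positive semidefinite, with largest eigenvalue
$\beta(1+|r|)\ge\tau$. By rotation invariance, $\lambda_{\max}(W)+2\beta/N$
stochastically dominates the largest eigenvalue of a GOE matrix plus
$\tau e_1e_1^T$.

Bring the latter GOE matrix to tridiagonal form by a rotation which fixes $e_1$
\cite{Trotter}. Its entries are then independent, with diagonal $d_j$ Gaussian
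of variance $2/N$ and off-diagonal $b_j=\chi_{N-j}/\sqrt N$. Set $b_N=0$. From
$E\chi_k\ge\sqrt{k-1}$ we get $E\,b_j\ge1-(j+1)/N$.

Take the unit vector $v$ with $v_j\propto\tau^{-j}$. It satisfies
$1-\tau^{-2}\le v_1^2\le C\delta$ and $\sum_jjv_j^2\le C/\delta$. Its Rayleigh
quotient is
\[
\tau v_1^2+\sum_jd_jv_j^2+\frac2\tau\sum_jb_jv_j^2 .
\]
The mean of this quotient is at least
\[
\tau+\frac1\tau-\frac C{N\delta}\ge2+\frac23\delta^2-\frac C{N\delta}.
\]
Write each $\chi$ as the norm of a standard Gaussian vector. The quotient is
then a Lipschitz function of standard Gaussian variables, with squared
Lipschitz constant at most $6\sum_jv_j^4/N\le C\delta/N$.

Let $\Omega$ be the event $\lambda_{\max}(W)\ge2+\delta^2/3$. Since $N\delta^3$
is large, Gaussian concentration gives $P_r(\Omega^c)\le e^{-cN\delta^3}$.
Eq.~(\ref{LR}) gives $P(\Omega)\le Ce^{-cN\delta^3}$. By H\"older's inequality
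on $\Omega$ and on its complement,
\[
E\,(Y_r/E\,Y_r)^a\le P(\Omega)^{1-a}+P_r(\Omega^c)^a\le Ce^{-c|r/h|^3}.
\]
The cubic term absorbs the quadratic one in Eq.~(\ref{EY}), and
Eq.~(\ref{frac}) follows.

For $0<n<2$ we now have $E\,X^n\le\sum_rE\,Y_r^{n/2}\le CN$, and $E\,X^n\le1$
for $0\le n\le1$. For negative $n$ we use the convex function
$\Lambda(n)=n^{-1}\log E\,X^n$ of Eq.~(\ref{chen}). As $\Lambda(1)=0$, we have
$\Lambda(n)\ge2(n-1)\Lambda(3/2)$ for $n<0$. Altogether, locally uniformly in
real $n<2$,
\begin{equation}
E\,X^n\le N^C.
\label{poly}
\end{equation}

Let $\zeta=\langle\mathbf 1\{|Q_{12}|>\log N\}\rangle$, so that
$0\le\zeta\le1$. Eqs.~(\ref{frac}) and (\ref{poly}) give
\[
E\,\zeta\le E\,\zeta^{1/4}\le
\left(E\,(X^2\zeta)^{1/2}\right)^{1/2}\left(E\,X^{-1}\right)^{1/2}
\le N^Ce^{-c(\log N)^3}.
\]
Since $|Q_{12}|\le N^{1/3}$, it follows that
$E\langle Q_{12}^{2k}\rangle\le C_k(\log N)^{2k}$. By Eq.~(\ref{CS}), every
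moment of $\langle|f|\rangle$ is therefore at most a power of $\log N$,
uniformly in $\rho$.

Finally let $\vn\in\mathcal D$ be real. Choose
$1/p_\alpha=\frac12\max(n_\alpha,0)+\delta_0$, with $\delta_0>0$ so small that
$1/p_3=1-1/p_1-1/p_2$ is positive. Then $p_\alpha n_\alpha<2$, and H\"older's
inequality with Eq.~(\ref{poly}) gives
\[
\nu_N(|f|)\le\|X_1^{n_1}\|_{p_1}\|X_2^{n_2}\|_{p_2}
\|\langle|f|\rangle\|_{p_3}\le N^C(\log N)^{C_f}.
\]
The constant $C$ does not depend on $f$, and all choices can be made uniformly
on compact sets. This proves Lemma~\ref{rough} with $B=C+1$.

\end{document}
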